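\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Sharp error bounds for visual tests based on safe confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two bounded means can be compared by drawing a betting confidence interval for each and checking whether the intervals overlap. For intervals of level $1-\alpha$, \citet{mathieu} states that each directional type I error of this test is at most about $\alpha^{3/2}$. We determine the worst-case error of the sequential test. It depends on the ratio $\rho\le1$ between the cumulative bets placed on the two samples, and for small bets it equals $1-(1-(\alpha/2)^{1+\rho})^{2/(1+\rho)}$. We prove a finite-sample upper bound under arbitrary adaptive sampling, and a matching lower bound. A simple sampling rule keeps $\rho$ close to $1$ and brings the error down to about $\alpha^2/4$, without changing the intervals. The bound on the type II error falls from $2\alpha$ to the same value. Some condition on $\rho$ is necessary: without one the worst-case error is $\alpha-\alpha^2/4$, so the earlier bound does not hold as stated.
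\end{abstract}

\noindent\textbf{Keywords:} Overlap tests, confidence sequences, E-values, adaptive sampling, maximal inequalities

\section{Introduction}

A plot with one confidence interval per population invites a test: two means are declared different when their intervals are disjoint. The error of this test is not given by the level of the intervals. If it is overestimated, the intervals are drawn wider than necessary and data are wasted. If it is underestimated, the conclusions read from the plot are not justified.

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d.\ samples from bounded laws $P$ and $Q$, with means $\mu_P$ and $\mu_Q$. Let $C_n(X)$ and $C_m(Y)$ be their betting confidence intervals of level $1-\alpha$ \citep{wsr}. We write $C_n(X)>C_m(Y)$ when the first lies entirely to the right of the second. The main theorem of \citet[Theorem~8]{mathieu} states that, if $\mu_P=\mu_Q$,
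\begin{equation}\label{eq:old}
\P\big(\exists n,m\ge t_0:\ C_n(X)>C_m(Y)\big)\le \alpha\Big(1+\frac1{C_{t_0}}\Big)\Big(\frac{\alpha C_{t_0}}4\Big)^{\frac1{1+C_{t_0}}}.
\end{equation}
Here $t_0$ is a burn-in time, and $C_{t_0}\ge1$ depends on the bets, also called weights. As the weights become small, $C_{t_0}\to1$ and the bound tends to $\alpha^{3/2}$.

\textbf{Our main contribution} is the \textbf{sharp type I error} of the sequential overlap test. It is governed by an observable quantity which we call the \emph{balance}: the ratio of the smaller to the larger of the two sums of weights. If decisions are taken when the balance is at least $\rho$, the error is at most
\begin{equation}\label{eq:psi}
\psi_\rho(\beta),\qquad\text{where}\qquad \psi_\rho(s)=1-\big(1-s^{1+\rho}\big)^{\frac2{1+\rho}}\le\frac{2}{1+\rho}\,s^{1+\rho}
\end{equation}
and $\beta$ is an explicit finite-sample version of $\alpha/2$ (Theorem~\ref{th:main}). For every $\alpha$ and $\rho$, the value $\psi_\rho(\alpha/2)$ is attained in the limit (Theorems~\ref{th:sharp} and~\ref{th:unbalanced}).

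At $\rho=1$ this value is $\alpha^2/4$. The user can get close to this case by always observing the sample with the smaller sum of weights. In three settings considered by \citet{mathieu}, the reported bounds $0.04$, $0.073$ and $0.052$ become $0.0026$, $0.0037$ and $0.0030$. At $\rho=0$ the value is $\alpha-\alpha^2/4$, and we show that this is the worst case of the left-hand side of \eqref{eq:old} for the weights proposed in that paper. Thus \eqref{eq:old} is false in general, and a condition such as ours cannot be avoided. The same analysis bounds the other errors of the test; see Table~\ref{table:errors}.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Stated by \citet{mathieu} & Here, balance $\ge\rho$ & Here, balance $1$\\
\midrule
Type I (each direction) & $\alpha^{3/2}$ & $\psi_\rho(\alpha/2)$ & $\alpha^2/4$\\
Type II & $2\alpha$ & $\psi_\rho(\alpha/2)$ & $\alpha^2/4$\\
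Type III & $\alpha^2+2\alpha e^{-\Delta S_0}$ & $\psi_\rho(\alpha e^{-\Delta S_0/2}/2)$ & $\alpha^2e^{-\Delta S_0}/4$\\
\bottomrule
\end{tabular}
\caption{Error bounds for the sequential test, in the limit of a long burn-in with small weights. $\Delta$ is the effect size and $S_0$ is the smaller of the two sums of burn-in weights.}\label{table:errors}
\end{table}

\paragraph{Related works on tests of overlap}
For Gaussian estimates it is classical that the error of the overlap test depends on the ratio of the standard errors, and that intervals of level about $83\%$ give a $5\%$ test when the standard errors are equal \citep{goldstein,schenker,cumming}. The balance plays the role of this ratio here. The nonparametric and sequential problem, the three-decision test and the burn-in are due to \citet{mathieu}, which is the closest work. We know of no later improvement of its bounds.

\paragraph{Related works on combining e-processes}
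Direct two-sample tests by betting are developed by \citet{shekhar} and \citet{ramdas}. Products of martingales over adaptively sampled populations are used by \citet{kaufmann} and \citet{spertus}. These tests use a joint statistic and are not read from two separate intervals. \citet[Proposition~2.5]{tavyrikov} show that the running maxima of test supermartingales that move one at a time can be combined like independent p-values. A comparison of this kind underlies Theorem~\ref{th:main}(b), and it costs a factor of order $\log(1/\alpha)$ at $\rho=1$. For the sharp bound we use a separately concave majorant. This method comes from \citet{burkholder} and \citet{aumann}, and is closely related to the optimal switching problem of \citet{mandelbaum}. Our part is to find the majorant for the overlap problem, and to reduce the betting intervals to it with little loss.

\section{Confidence intervals and balanced tests of overlap}

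\subsection{Confidence intervals from e-variables}

The laws $P$ and $Q$ are supported in known intervals $[a_P,b_P]$ and $[a_Q,b_Q]$. We fix $\alpha\in(0,1)$ and write $\delta=\alpha/2$. Every definition given for $X$ also applies to $Y$.

The observation $X_t$ receives a weight $W_t(X)>0$, chosen before $X_t$ is seen. We assume that the normalised weight $w_t(X)=(b_P-a_P)W_t(X)$ is smaller than $1$. As in \citet{wsr} and \citet{mathieu}, let
\[
M_n^{\pm}(z;X)=\prod_{t=1}^n\big(1\pm W_t(X)(X_t-z)\big),\qquad
C_n(X)=\Big\{z\in\R:\ \max_\pm M_n^\pm(z;X)\le 1/\delta\Big\}.
\]
This set is an interval $[L_n(X),U_n(X)]$, whose endpoints solve $M_n^+=1/\delta$ and $M_n^-=1/\delta$ respectively (Lemma~\ref{lem:interval}). We do not intersect it with $[a_P,b_P]$. Its coverage follows from Ville's inequality, which says that $\P(\sup_kZ_k\ge u)\le\E[Z_0]/u$ for a nonnegative supermartingale $(Z_k)$ and $u>0$.

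Our bounds hold for general weights. As examples we use those of \citet[Equations (4) and (5)]{mathieu}. For a tuning constant $c>0$, put
\[
\omega(u)=\Big(1+\sqrt{u/(8c^2\log(2/\alpha))}\Big)^{-1}.
\]
The fixed-time weights for a sample of size $n$ are $w_t=\omega(n)$. The anytime weights are
\begin{equation}\label{eq:anytime}
w_t=\begin{cases}
\omega(t\log(t+1)) & t\le t_0,\\[2pt]
\omega(t_0\log(t+1))\wedge\Big(1+\sqrt{\frac{t\log(t+1)\,\widehat\sigma_{t-1}^2}{2(b_P-a_P)^2\log(2/\alpha)}}\Big)^{-1} & t>t_0,
\end{cases}
\end{equation}
where $\widehat\sigma^2_{t-1}$ is the empirical variance of $X_1,\dots,X_{t-1}$.

\subsection{Balanced tests of overlap}

\paragraph{Sampling}
A burn-in of $n_0\ge1$ observations from $P$ and $m_0\ge1$ observations from $Q$ is collected with deterministic weights. At each later round $k\ge1$, one more observation is collected. The sample it comes from and its weight may depend on the whole past $\cF_{k-1}$. The sample sizes after round $k$ are $(n_k,m_k)$. We call the weights \emph{separate} if $W_t(X)$ is a function of $X_1,\dots,X_{t-1}$ only, and likewise for $Y$. The weights \eqref{eq:anytime} are separate.

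\paragraph{Balance}
The cumulative weight and the balance are
\[
S_n(X)=\sum_{t=1}^nW_t(X),\qquad \rho_{n,m}=\min\Big(\frac{S_n(X)}{S_m(Y)},\frac{S_m(Y)}{S_n(X)}\Big).
\]

\paragraph{Tests}
For an effect size $\Delta>0$, the hypotheses are
\[
H_1^-:\mu_P<\mu_Q-\Delta,\qquad H_0:\mu_P=\mu_Q,\qquad H_1^+:\mu_P>\mu_Q+\Delta.
\]
The fixed-time test compares the two intervals once, at $(n_0,m_0)$. The sequential test is given in Algorithm~\ref{algo}. For $\rho=0$ it has the decision rules of \citet[Algorithm~1]{mathieu}.

\begin{algo}[Sequential test of overlap with balance $\rho$]\label{algo}
Collect the burn-in. Then repeat the following steps, with $(n,m)$ the current sample sizes, until a decision is made.
\begin{enumerate}
\item If $\rho_{n,m}\ge\rho$, inspect the intervals. Decide $H_1^+$ if $C_n(X)>C_m(Y)$, and $H_1^-$ if $C_n(X)<C_m(Y)$. Accept $H_0$ if they intersect and their union has length at most $\Delta$.
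\item If no decision was made, collect one observation from either sample.
\end{enumerate}
\end{algo}

\begin{remark}[Keeping the samples balanced]\label{rem:rule}
In step 2, choose the sample with the smaller cumulative weight. If the weights after the burn-in are at most $\overline W$, then the inequality $|S_n(X)-S_m(Y)|\le\overline W$ persists once it holds. Take for instance ranges of equal length, $n_0=m_0=t_0$, and the weights \eqref{eq:anytime}. The inequality holds from the start with $\overline W=W_{t_0}$, and $S_{t_0}\ge t_0W_{t_0}$. Hence the balance is at least $1-1/t_0$ at every round, and with $\rho=1-1/t_0$ no decision is ever postponed.
\end{remark}

\section{Endpoints of the intervals and probability of non-intersection}

When two intervals are disjoint, the point that separates them depends on the data, so Ville's inequality cannot be applied at that point. We first bound each endpoint by a single supermartingale. We then prove a maximal inequality for the resulting pair of supermartingales.

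\subsection{A supermartingale that controls the endpoints}

Let $\overline w(X)<1$ be a deterministic upper bound on $w_t(X)$ for $t>n_0$. Omitting the argument $X$ on the right-hand sides, define
\begin{equation}\label{eq:constants}
H(X)=\sum_{t=1}^{n_0}w_t^2\,\frac{1-w_t}{1+w_t},\qquad
\kappa(X)=\frac1{H}\sum_{t=1}^{n_0}\frac{w_t^4}{4-3w_t^2},\qquad
\eps(X)=\frac{\overline w^{\,2}}{(1-\overline w)^2H}.
\end{equation}
For a small constant weight $w$, we have $\kappa(X)\approx w^2/4$ and $\eps(X)\approx1/n_0$.

\begin{lemma}[Control of the lower endpoint]\label{lem:endpoint}
Let $\Lambda_n(X)=\sup_{z\le b_P}e^{(z-\mu_P)S_n(X)}M_n^+(z;X)$.
\begin{enumerate}
\item[(i)] For all $n\ge1$, $\ L_n(X)-\mu_P\le\log(\delta\Lambda_n(X))/S_n(X)$.
\item[(ii)] If $\kappa(X)<1$, then $\E[\Lambda_{n_0}(X)]\le(1-\kappa(X))^{-1/2}$.
\item[(iii)] If $\eps(X)\le\eps<1$, then $(\Lambda_{n_k}(X)^{1-\eps})_{k\ge0}$ is a supermartingale for $(\cF_k)$.
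\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:proof_endpoint}. Applied to the sample $-Y$, the lemma bounds $\mu_Q-U_m(Y)$. For capital processes whose logarithm is affine in $z$, such as the empirical Bernstein process of \citet[Section~3.2]{wsr}, a relation like (i) is immediate. The lemma shows that $M_n^+$ is dominated by such a process, for all $z\le b_P$ at once and at a small price.

\subsection{Two supermartingales that move one at a time}

For $r\in[0,1]$, let
\[
\cR_r=\big\{(x,y)\in(0,\infty)^2:\ \max(x,y)\,\min(x,y)^r\ge1\big\}.
\]
Under $H_0$, disjoint intervals with balance at least $r$ force the pair of supermartingales into $\cR_r$.

\begin{lemma}[Maximal inequality]\label{lem:maximal}
Let $(x_k)$ and $(y_k)$ be positive supermartingales for a common filtration. Suppose that at each step one of them, chosen predictably, stays unchanged. Suppose also that $x_0$ and $y_0$ are independent, with means at most $s<1$. Then, for every $r\in[0,1]$,
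\[
\P\big(\exists k\ge0:\ (x_k,y_k)\in\cR_r\big)\le\psi_r(s).
\]
\end{lemma}

The proof is in Section~\ref{sec:proof_maximal}. For $r=1$ the lemma is Ville's inequality for the product $x_ky_k$. For $r<1$ the worst case is approached by always moving the larger of the two processes.

\section{Error probabilities of the overlap tests}

A type I error is a decision $H_1^+$ or $H_1^-$ under $H_0$. A type II error is the acceptance of $H_0$ under an alternative. A type III error is the choice of the wrong alternative. We state the bounds for one direction; the other follows by exchanging the samples.

\subsection{Bound on type I error}

Let $\kappa=\max(\kappa(X),\kappa(Y))$ and $\eps=\max(\eps(X),\eps(Y))$. Define
\begin{equation}\label{eq:beta}
\beta=1\wedge\Big(\frac{\alpha}{2\sqrt{1-\kappa}}\Big)^{1-\eps}
\end{equation}
if $\kappa<1$ and $\eps<1$, and $\beta=1$ otherwise. We also give a second bound, which remains informative for any burn-in. It uses $\Gamma=\Gamma^+\Gamma^-$, where $\Gamma^+$ and $\Gamma^-$ are the maxima over the two samples of
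\[
\max\Big(\frac{\sum_t w_t/(1-w_t)}{\sum_t w_t},\ \frac1{1-\overline w}\Big)
\qquad\text{and}\qquad
\max\Big(\frac{\sum_t w_t}{\sum_t w_t/(1+w_t)},\ 1+\overline w\Big)
\]
respectively, with sums over the burn-in. If the samples share their normalised burn-in weights and $\overline w$ is at most the smallest of them, as in \eqref{eq:anytime}, then $\Gamma$ is the constant $C_{t_0}$ of \eqref{eq:old}. Finally, let
\[
\chi_r(s)=\frac{2s^{1+r}-(1+r)s^2}{1-r}\quad(0\le r<1),\qquad \chi_1(s)=s^2\big(1+2\log(1/s)\big).
\]

\begin{theorem}[Type I errors]\label{th:main}
For arbitrary means $\mu_P$ and $\mu_Q$, consider the events
\[
D_{n,m}=\{L_n(X)-U_m(Y)\ge\mu_P-\mu_Q\}.
\]
Under $H_0$, $D_{n,m}$ contains $\{C_n(X)>C_m(Y)\}$. Let $\rho\in[0,1]$.
\begin{enumerate}
\item[(a)] \emph{Sequential test.} For every sampling rule,
\[
\P\big(\exists k\ge0:\ \rho_{n_k,m_k}\ge\rho\text{ and }D_{n_k,m_k}\big)\le\min\big\{\psi_\rho(\beta),\ \psi_{\rho/\Gamma}(\alpha/2)\big\}.
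\]
\item[(b)] \emph{All pairs of sample sizes.} If the weights are separate,
\[
\P\big(\exists n\ge n_0,\,m\ge m_0:\ \rho_{n,m}\ge\rho\text{ and }D_{n,m}\big)\le\min\big\{\chi_\rho(\beta),\ \chi_{\rho/\Gamma}(\alpha/2)\big\}.
\]
\item[(c)] \emph{Fixed-time test.} If $\kappa<1$,
\[
\P(D_{n_0,m_0})\le\Big(\frac{\alpha}{2\sqrt{1-\kappa}}\Big)^{1+\rho_{n_0,m_0}}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof_main}.

\begin{remark}[Comparison with \eqref{eq:old}]
For $\rho=1$, the first bound in (a) is $\beta^2$. It has exponent $2-2\eps$ in $\alpha$, whereas the exponent in \eqref{eq:old} is at most $3/2$. When $\Gamma=C_{t_0}$, the second bound alone is smaller than the right-hand side of \eqref{eq:old}, for every $\alpha$ and every $C_{t_0}$. Indeed, with $r=1/C_{t_0}$, inequality \eqref{eq:psi} bounds their ratio by
\[
\frac{\delta^{r^2/(1+r)}(2r)^{r/(1+r)}}{(1+r)^2}<1 .
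\]
\end{remark}

\subsection{Optimality of the bound on type I error}

A \emph{design} is a choice of burn-in, weights and sampling rule. We write $\overline\Phi$ for the standard Gaussian tail function.

\begin{theorem}[Lower bounds]\label{th:sharp}
Let $\alpha\in(0,1)$ and $\rho\in(0,1]$. In each case below, there are laws on $[0,1]$ with $\mu_P=\mu_Q$ and a sequence of designs with $\beta\to\alpha/2$ and $\Gamma\to1$, along which
\[
\pi=\P\big(\exists k\ge0:\ \rho_{n_k,m_k}\ge\rho\text{ and }C_{n_k}(X)>C_{m_k}(Y)\big)
\]
behaves as stated.
\begin{enumerate}
\item[(a)] $\pi\to\psi_\rho(\alpha/2)$, with $P=Q=\mathrm{Bernoulli}(1/2)$.
\item[(b)] $\liminf\pi\ge(\alpha/2)^{1+\rho}$, with one constant weight and a deterministic sampling rule.
\item[(c)] $\liminf\pi\ge\overline\Phi\big(\sqrt{2(1+\rho)\log(2/\alpha)}\big)$, with one constant weight and a single comparison, at $k=0$.
\end{enumerate}
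\end{theorem}

The proof is in Section~\ref{sec:proof_sharp}. By (a), the function $\psi_\rho$ in Theorem~\ref{th:main}(a) is the best possible. By (b), the value $\alpha^2/4$ is already approached by alternating between the samples with a constant weight. The lower bound in (c) has order $\alpha^{1+\rho}/\sqrt{\log(1/\alpha)}$ as $\alpha\to0$. Hence the exponent $1+\rho$ is optimal in all three parts of Theorem~\ref{th:main}. In particular, no bound of order $\alpha^{3/2}$ holds when $\rho<1/2$, even at a fixed time.

The next result treats $\rho=0$. Here the weights are given in advance and only the law varies.

\begin{theorem}[No condition on the balance]\label{th:unbalanced}
Let both ranges be $[0,1]$ and let $n_0=m_0=t_0\ge1$. Suppose that the weights are separate, and that $w_t\to0$ and $\sum_tw_t^2=\infty$ for every data sequence. Then
\[
\sup_{P=Q}\ \P\big(\exists n,m\ge t_0:\ C_n(X)>C_m(Y)\big)=\alpha-\alpha^2/4 .
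\]
\end{theorem}

The proof is in Section~\ref{sec:proof_unbalanced}.

\begin{remark}[Failure of \eqref{eq:old}]
The weights \eqref{eq:anytime} tend to $0$ and are at least a constant times $(t\log(t+1))^{-1/2}$, so Theorem~\ref{th:unbalanced} applies to them. For $\alpha=0.1$ the supremum is $0.0975$ for every $t_0$, while the right-hand side of \eqref{eq:old} tends to $\alpha^{3/2}<0.032$. Two steps in the proof of \citet[Lemma~7]{mathieu} account for the discrepancy. Ville's inequality is applied to a product with two free time indices. Also, the two margins called $L_X$ and $L_Y$ there are exchanged between the two cases of the proof, although they differ when the cumulative weights do.
\end{remark}

\subsection{Bound on type II error}

Theorem~\ref{th:main} does not assume equal means. Together with its mirror image, it says that the intervals $[L_n(X)-U_m(Y),\,U_n(X)-L_m(Y)]$ cover $\mu_P-\mu_Q$ at all rounds with balance at least $\rho$, with probability at least $1-2\psi_\rho(\beta)$. It also improves the bound $2\alpha$ of \citet[Theorem~9]{mathieu}, for every $\rho$ including $\rho=0$.

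\begin{theorem}[Type II error]\label{th:typeII}
If $|\mu_P-\mu_Q|\ge\Delta$, then Algorithm~\ref{algo} accepts $H_0$ with probability at most $\min\{\psi_\rho(\beta),\psi_{\rho/\Gamma}(\alpha/2)\}$.
\end{theorem}

\begin{proof}
By symmetry, assume $\mu_Q-\mu_P\ge\Delta$. If $H_0$ is accepted at $(n,m)$, then $\rho_{n,m}\ge\rho$ and $U_m(Y)-L_n(X)\le\Delta\le\mu_Q-\mu_P$. So $D_{n,m}$ occurs, and Theorem~\ref{th:main}(a) applies.
\end{proof}

\subsection{Bound on type III error}

\begin{theorem}[Type III errors]\label{th:typeIII}
Suppose that $\mu_Q-\mu_P\ge\Delta$ and $\beta<1$, and let $S_0=\min(S_{n_0}(X),S_{m_0}(Y))$. Then Algorithm~\ref{algo} decides $H_1^+$ with probability at most $\psi_\rho\big(\beta e^{-(1-\eps)\Delta S_0/2}\big)$.
\end{theorem}

The proof is in Section~\ref{sec:proof_typeIII}. Unlike the bound of \citet[Theorem~11]{mathieu}, this one has no additive term $\alpha^2$, and it decays exponentially in $\Delta S_0$.

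\section{Examples of application}

\subsection{Numerical values of the bounds}

Table~\ref{table:numbers} evaluates Theorem~\ref{th:main} for three settings of \citet[Section~5]{mathieu}, with $\alpha=0.1$ and data in $[0,1]$. The first two rows use part (c), with balance $1$. The last row uses part (a) and the rule of Remark~\ref{rem:rule}, for which $\rho=337/338$ and $\eps<0.002$. In that row, the bound on the type II error also falls, from $0.2$ to $0.003$.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Setting & $\kappa$ at most & Reported from \eqref{eq:old} & Theorem~\ref{th:main}\\
\midrule
Fixed time, $n=m=1000$, $c=1$ & $0.006$ & $0.04$ & $0.0026$\\
Fixed time, $n=m=275$, $c=4$ (Atari) & $0.32$ & $0.073$ & $0.0037$\\
Anytime, $t_0=338$, $c=1$ & $0.14$ & $0.052$ & $0.0030$\\
\bottomrule
\end{tabular}
\caption{Bounds on each directional type I error. The limiting value is $\alpha^2/4=0.0025$.}\label{table:numbers}
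\end{table}

\subsection{Choosing the level of the intervals}

Suppose that each directional error must be at most $2.5\%$. Without a condition on the balance, this requires intervals of level about $97.5\%$. With $\rho$ close to $1$ and $\beta$ close to $\alpha/2$, it is enough that $\alpha^2/4\approx0.025$, which corresponds to intervals of level about $68\%$. The threshold $\log(2/\alpha)$ that each log-capital must reach falls from about $4.4$ to about $1.8$. This is a nonparametric and anytime counterpart of the Gaussian $83\%$ rule.

With $J$ independent samples, the proof of Theorem~\ref{th:main}(a) applies to each ordered pair, because Lemma~\ref{lem:maximal} allows rounds at which neither process moves. Take the maxima defining $\kappa$ and $\eps$ over all the samples. Then the probability of ever reading a false strict ordering from a pair with balance at least $\rho$ is at most $J(J-1)\psi_\rho(\beta)$.

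\section{Conclusion}

For small weights, the worst-case error of the sequential overlap test decreases from $\alpha-\alpha^2/4$ to $\alpha^2/4$ as the balance increases from $0$ to $1$. The user observes the balance and can keep it near $1$, so the smaller error is available with the usual betting intervals.

Parts (b) and (c) of Theorem~\ref{th:main} are shown to be optimal in their exponent, but we have not determined their best constants for $\rho>0$. For $0<\rho<1$, the design that attains $\psi_\rho$ uses weights that depend on both samples. For separate weights, our upper and lower bounds differ by a factor of at most $2/(1+\rho)$. We have not addressed the type II error of the fixed-time test.

\begin{thebibliography}{99}
\small
\bibitem[Aumann and Hart(1986)]{aumann} R.~J. Aumann and S.~Hart. Bi-convexity and bi-martingales. \emph{Israel Journal of Mathematics}, 54:159--180, 1986.
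\bibitem[Bargmann(1961)]{bargmann} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Communications on Pure and Applied Mathematics}, 14:187--214, 1961.
\bibitem[Burkholder(1981)]{burkholder} D.~L. Burkholder. A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional. \emph{Annals of Probability}, 9:997--1011, 1981.
\bibitem[Cumming(2009)]{cumming} G.~Cumming. Inference by eye: reading the overlap of independent confidence intervals. \emph{Statistics in Medicine}, 28:205--220, 2009.
\bibitem[Goldstein and Healy(1995)]{goldstein} H.~Goldstein and M.~J.~R. Healy. The graphical presentation of a collection of means. \emph{Journal of the Royal Statistical Society, Series A}, 158:175--177, 1995.
\bibitem[Kaufmann and Koolen(2021)]{kaufmann} E.~Kaufmann and W.~M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{Journal of Machine Learning Research}, 22, 2021.
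\bibitem[Mandelbaum et~al.(1990)]{mandelbaum} A.~Mandelbaum, L.~A. Shepp and R.~J. Vanderbei. Optimal switching between a pair of Brownian motions. \emph{Annals of Probability}, 18:1010--1033, 1990.
\bibitem[Mathieu(2025)]{mathieu} T.~Mathieu. Visual tests using several safe confidence intervals. arXiv:2503.03567, 2025.
\bibitem[Orabona(2019)]{orabona} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
\bibitem[Ramdas(2026)]{ramdas} A.~Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.
\bibitem[Schenker and Gentleman(2001)]{schenker} N.~Schenker and J.~F. Gentleman. On judging the significance of differences by examining the overlap between confidence intervals. \emph{The American Statistician}, 55:182--186, 2001.
\bibitem[Shekhar and Ramdas(2021)]{shekhar} S.~Shekhar and A.~Ramdas. Nonparametric two-sample testing by betting. arXiv:2112.09162, 2021.
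\bibitem[Spertus et~al.(2024)]{spertus} J.~V. Spertus, M.~Sridhar and P.~B. Stark. Sequential stratified inference for the mean. Preprint, 2024.
\bibitem[Tavyrikov et~al.(2026)]{tavyrikov} Y.~Tavyrikov, J.~J. Goeman and R.~de~Heide. E-processes in a common filtration: a dependence structure for merging p-values. arXiv:2612.26661, 2026.
\bibitem[Waudby-Smith and Ramdas(2024)]{wsr} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86:1--27, 2024.
\end{thebibliography}

\appendix

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof_main}

We construct, in two ways, positive processes $x_n,y_m$ and positive variables $\widetilde S_n,\widetilde T_m$ such that
\begin{equation}\label{eq:linear}
L_n(X)-\mu_P\le\frac{\log x_n}{\widetilde S_n},\qquad \mu_Q-U_m(Y)\le\frac{\log y_m}{\widetilde T_m}
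\end{equation}
for $n\ge n_0$ and $m\ge m_0$. Each construction comes with a pair $(r,s)$ and has two further properties:
\begin{itemize}
\item $(x_{n_k})$ and $(y_{m_k})$ are supermartingales, and their initial values are independent with means at most $s$;
\item if $\rho_{n,m}\ge\rho$, then $\widetilde S_n/\widetilde T_m$ and $\widetilde T_m/\widetilde S_n$ are both at least $r$.
\end{itemize}

\paragraph{First construction: $(r,s)=(\rho,\beta)$.}
We may assume $\beta<1$, because $\psi_\rho(1)=\chi_\rho(1)=1$. With $p=1-\eps$, take
\[
x_n=(\delta\Lambda_n(X))^p,\quad y_m=(\delta\Lambda_m(-Y))^p,\quad \widetilde S_n=pS_n(X),\quad \widetilde T_m=pS_m(Y).
\]
The required properties follow from Lemma~\ref{lem:endpoint} and Jensen's inequality. The initial values are independent because the burn-in is deterministic.

\paragraph{Second construction: $(r,s)=(\rho/\Gamma,\delta)$.}
Take the martingales $x_n=\delta M_n^+(\mu_P;X)$ and $y_m=\delta M_m^-(\mu_Q;Y)$, and let
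\[
\widetilde S_n=\sum_{t=1}^n\frac{W_t(X)}{1+W_t(X)(X_t-\mu_P)},\qquad \widetilde T_m=\sum_{t=1}^m\frac{W_t(Y)}{1-W_t(Y)(Y_t-\mu_Q)}.
\]
The function $\log M_n^+(\cdot\,;X)$ is concave on $(-\infty,b_P]$, so it lies below its tangent at $\mu_P$. At $z=L_n(X)$ this gives $0\le\log x_n-(L_n(X)-\mu_P)\widetilde S_n$. The same argument applies to $Y$, and \eqref{eq:linear} follows. Each denominator lies in $[1-w_t,1+w_t]$. Splitting the sums at the end of the burn-in, we see that $\widetilde S_n/S_n(X)$ and $\widetilde T_m/S_m(Y)$ lie in $[1/\Gamma^-,\Gamma^+]$. This gives the last property.

\paragraph{Proof of (a).}
Suppose that $D_{n,m}$ occurs and $\rho_{n,m}\ge\rho$. Adding the inequalities \eqref{eq:linear} gives
\begin{equation}\label{eq:halfplane}
\frac{\log x_n}{\widetilde S_n}+\frac{\log y_m}{\widetilde T_m}\ge0 .
\end{equation}
We claim that $(x_n,y_m)\in\cR_r$. By symmetry assume $x_n\ge y_m$. The claim is clear if $y_m\ge1$. If $y_m<1$, then
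\[
\log x_n+r\log y_m\ge\log x_n+(\widetilde S_n/\widetilde T_m)\log y_m\ge0 .
\]
Lemma~\ref{lem:maximal} now gives the bound $\psi_r(s)$ for each construction.

\paragraph{Proof of (b).}
With separate weights, $(x_n)_{n\ge n_0}$ and $(y_m)_{m\ge m_0}$ are independent. Each is a supermartingale, as one sees from the rule that always observes the same sample. By Ville's inequality, $\log(\sup_nx_n/s)$ and $\log(\sup_my_m/s)$ are stochastically dominated by independent standard exponential variables $\xi,\xi'$. The set $\cR_r$ is stable under increasing a coordinate. By the claim above, the probability in (b) is at most
\[
\P\big(\max(\xi,\xi')+r\min(\xi,\xi')\ge u\big),\qquad u=(1+r)\log(1/s).
\]
By lack of memory, the variable on the left has the law of $\xi+a\xi'$, with $a=(1+r)/2$. Its tail at $u$ is $(e^{-u}-ae^{-u/a})/(1-a)$ if $a<1$, and $(1+u)e^{-u}$ if $a=1$. In both cases this equals $\chi_r(s)$.

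\paragraph{Proof of (c).}
Put $x=\delta\Lambda_{n_0}(X)$, $y=\delta\Lambda_{m_0}(-Y)$ and $r=\rho_{n_0,m_0}$. By symmetry assume $S_{n_0}(X)\le S_{m_0}(Y)$. By Lemma~\ref{lem:endpoint}(i), $D_{n_0,m_0}$ implies $xy^r\ge1$. Markov's inequality, independence and Jensen's inequality bound its probability by $\E[x]\,\E[y]^r$. We conclude with Lemma~\ref{lem:endpoint}(ii). \qed

\subsection{Proof of Theorem~\ref{th:sharp}}\label{sec:proof_sharp}

Fix $0<\gamma<\delta'<\delta$. The designs are indexed by $w\to0$, and implicit constants may depend on $\gamma$, $\delta'$ and $\rho$. Both means equal $1/2$. The burn-in weights equal $w$, the later weights are at most $w$, and both burn-in lengths are at least $t_0=\lceil w^{-3/2}\rceil$. Hence $\kappa\to0$, $\eps\to0$ and $\Gamma\to1$, and both cumulative weights tend to infinity. We prove lower bounds in terms of $\gamma$ and $\delta'$. Letting $\gamma\downarrow0$ and $\delta'\uparrow\delta$ along a diagonal sequence then gives the theorem, the matching upper bound in (a) being Theorem~\ref{th:main}(a).

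\paragraph{A sufficient condition for disjoint intervals.}
Write $x=\delta'M_n^+(1/2;X)$ and $y=\delta'M_m^-(1/2;Y)$. Suppose that
\begin{equation}\label{eq:suff}
\gamma/4\le y\le1,\qquad xy^\rho\ge1-o(1),\qquad S_n(X)/S_m(Y)\le\rho+o(1).
\end{equation}
Let $z=1/2+(1+w)\log(1/y)/S_m(Y)$, which lies in $[1/2,1]$ for small $w$. On $[0,1]$, the slope of $\log M_m^-(\cdot\,;Y)$ is at least $S_m(Y)/(1+w)$, and the slope of $\log M_n^+(\cdot\,;X)$ is at least $-S_n(X)/(1-w)$. Therefore
\begin{align*}
\log(\delta M_m^-(z;Y))&\ge\log(\delta/\delta'),\\
\log(\delta M_n^+(z;X))&\ge\log(\delta/\delta')+\log x-\frac{1+w}{1-w}\,\frac{S_n(X)}{S_m(Y)}\log\frac1y\ \ge\ \log(\delta/\delta')-o(1).
\end{align*}
For small $w$ both quantities are positive, so $U_m(Y)<z<L_n(X)$. Replacing $(X,Y)$ by $(1-Y,1-X)$ shows that $C_n(X)>C_m(Y)$ also holds when the roles of the samples in \eqref{eq:suff} are exchanged.

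\paragraph{Proof of (a).}
Take $n_0=m_0=t_0$, and let $(x_k,y_k)$ be the value of $(x,y)$ after round $k$. The variance of $M_{t_0}^+(1/2;X)$ is $(1+w^2/4)^{t_0}-1\to0$. Hence $(x_0,y_0)\to(\delta',\delta')$ in probability. We condition on the burn-in and assume $\gamma<x_0,y_0\le1/2$, which holds with probability tending to $1$.

At each round, observe with weight $w$ the sample whose coordinate is larger, taking $X$ in case of a tie. That coordinate is multiplied by $1\pm w/2$ with equal probabilities. Let $\tau$ be the first round at which $(x_k,y_k)\in\cR_\rho$ or $\max(x_k,y_k)\le\gamma$.

The minimum of the two coordinates never increases. Up to round $\tau$ it stays in $[\gamma/2,1/2]$, and the maximum stays below $4/\gamma$. Thus $\log(x_ky_k)$ is bounded up to $\tau$. Its drift per round is $\frac12\log(1-w^2/4)\le-w^2/8$, so $\E[\tau]=O(w^{-2})$.

Write $\psi=\psi_\rho$, and let $V(u,v)=\psi(v)+\frac12(u-v)\psi'(v)$ be the function \eqref{eq:V} of Section~\ref{sec:proof_maximal}. Put $V_k=V(\max(x_k,y_k),\min(x_k,y_k))$. Consider a round that moves the larger coordinate from $u$ to $u'$, the other coordinate being $v$. Since $V$ is affine in its first argument, $\E[V(u',v)]=V(u,v)$. The new value of $V_k$ differs from $V(u',v)$ only if $u'<v$. In that case $v-u'\le w$, and the difference is
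\[
V(v,u')-V(u',v)=\frac{v-u'}2\big(\psi'(u')+\psi'(v)\big)-\int_{u'}^v\psi' .
\]
This is the error of the trapezoidal rule for a function that is smooth on $[\gamma/2,1/2]$, so it is $O(w^3)$. Summing over the rounds gives $\E[V_\tau]=V_0+O(w)$.

If $\max(x_\tau,y_\tau)\le\gamma$, then $V_\tau\le\psi(\gamma)$, by the monotonicity shown in Section~\ref{sec:proof_maximal}. Otherwise the last round was an upward move from outside $\cR_\rho$, and the first expression in \eqref{eq:V} gives $V_\tau\le1+w/2$. Since $V_0\to\psi(\delta')$ in probability, we obtain
\[
\liminf_{w\to0}\P\big((x_\tau,y_\tau)\in\cR_\rho\big)\ge\psi(\delta')-\psi(\gamma).
\]

It remains to adjust the balance when $(x_\tau,y_\tau)\in\cR_\rho$. By symmetry assume $x_\tau\ge y_\tau$. We can make $S_n(X)/S_m(Y)$ equal to $\rho$ by adding a suitable total weight $h\ge0$ to one of the samples. If $h>0$, do so with $N$ observations of weight $h/N$. The corresponding coordinate is multiplied by a variable of mean $1$ and variance $(1+h^2/(4N^2))^N-1$. Choose $N$ so large that $h/N$ and this variance are at most $w$. By Chebyshev's inequality, the multiplier is within $w^{1/4}$ of $1$ with probability at least $1-\sqrt w$. Then \eqref{eq:suff} holds and the balance is $\rho$. Hence $\liminf\pi\ge\psi(\delta')-\psi(\gamma)$.

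\paragraph{Proof of (b).}
Let $P=\mathrm{Bernoulli}(1/2)$ and let $Q$ be the point mass at $1/2$, so that $y=\delta'$ at all times. Give every observation the weight $w$. Take $n_0=t_0$ and $m_0=\lfloor t_0/\rho\rfloor$, and let the sampling rule pass through all pairs $(n,\lfloor n/\rho\rfloor)$ with $n\ge t_0$. At these pairs the balance equals $S_n(X)/S_m(Y)$ and lies in $[\rho,\rho+o(1)]$. By \eqref{eq:suff}, it suffices that $x$ reaches $(\delta')^{-\rho}$.

At the end of the burn-in, $x\to\delta'$ in probability. Afterwards $x$ is a martingale that tends to $0$ almost surely, and it overshoots any level by a factor of at most $1+w/2$. By optional stopping, it reaches $(\delta')^{-\rho}$ with probability at least $(\delta')^{1+\rho}-o(1)$.

\paragraph{Proof of (c).}
Keep the laws and the weight of (b). Let $\sigma^2=2(1+\rho)\log(1/\delta')$, $n_0=\lceil4\sigma^2/w^2\rceil$ and $m_0=\lfloor n_0/\rho\rfloor$. By the central limit theorem, $\log M_{n_0}^+(1/2;X)$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. Condition \eqref{eq:suff} holds when this variable is at least $\sigma^2/2$. The probability of that event tends to $\overline\Phi(\sigma)$. \qed

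\subsection{Proof of Theorem~\ref{th:unbalanced}}\label{sec:proof_unbalanced}

The upper bound is Theorem~\ref{th:main}(b) with $\rho=0$, since $\chi_0(\delta)=\alpha-\alpha^2/4$.

For the lower bound, let $P=Q$ be uniform on $\{1/2-\sigma,1/2+\sigma\}$, where $\sigma\in(0,1/2)$ satisfies $(1+\sigma)^{t_0}\le1/\delta$. Put $R_n=\sum_{t\le n}w_t(X)^2$. By assumption, $R_n\to\infty$ and $R_n=o(S_n(X))$. The martingale $\sum_{t\le n}w_t(X)(X_t-1/2)$ has predictable variation $\sigma^2R_n$. By the strong law for martingales, it is $o(R_n)$ almost surely. Expanding the logarithm, we get almost surely
\begin{align*}
\log M_n^+(z;X)&=(1/2-z)S_n(X)+O(R_n)\qquad(0\le z\le1),\\
\log M_n^+(1/2;X)&=-(\sigma^2/2+o(1))R_n .
\end{align*}
The first line gives $\liminf_nL_n(X)\ge1/2$. In the same way, $\limsup_mU_m(Y)\le1/2$. So, up to a null set, the event in the theorem contains each of the two independent events
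\[
E_X=\{\exists n\ge t_0:L_n(X)>1/2\},\qquad E_Y=\{\exists m\ge t_0:U_m(Y)<1/2\}.
\]

The event $E_X$ says that the martingale $M_n^+(1/2;X)$ exceeds $1/\delta$ at some time, since this cannot happen before $t_0$. Stopped at the first such time, the martingale is bounded by $(1+\sigma)/\delta$. Outside $E_X$ it tends to $0$, by the second line above. Therefore $\P(E_X)\ge\delta/(1+\sigma)$, and the same holds for $E_Y$. The probability in the theorem is thus at least $1-(1-\delta/(1+\sigma))^2$, which tends to $\alpha-\alpha^2/4$ as $\sigma\to0$.

The supremum is unchanged if $P$ is required to have full support $[0,1]$. Indeed, the event is an increasing union of events that involve finitely many observations. Their probabilities change arbitrarily little when $P$ is mixed with a small uniform component. \qed

\subsection{Proof of Theorem~\ref{th:typeIII}}\label{sec:proof_typeIII}

Use the first construction of Section~\ref{sec:proof_main}. If $H_1^+$ is decided at $(n,m)$, then $L_n(X)>U_m(Y)$, and \eqref{eq:linear} gives
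\[
\frac{\log x_n}{\widetilde S_n}+\frac{\log y_m}{\widetilde T_m}\ge\Delta\ge\frac{p\Delta S_0}2\Big(\frac1{\widetilde S_n}+\frac1{\widetilde T_m}\Big).
\]
So \eqref{eq:halfplane} holds for the two processes multiplied by $e^{-p\Delta S_0/2}$, and the rescaled pair lies in $\cR_\rho$. Apply Lemma~\ref{lem:maximal} with $s=\beta e^{-p\Delta S_0/2}$. \qed

\section{Technical tools and proofs of Lemmas}

\subsection{Basic results on the capital processes}

\begin{lemma}\label{lem:interval}
There is a unique $L_n\le b_P$ with $M_n^+(L_n;X)=1/\delta$, and a unique $U_n\ge a_P$ with $M_n^-(U_n;X)=1/\delta$. They satisfy $L_n<U_n$, and $C_n(X)=[L_n,U_n]$.
\end{lemma}

\begin{proof}
On $(-\infty,b_P]$, $M_n^+$ is positive and decreases strictly from $+\infty$. On $[a_P,\infty)$, $M_n^-$ is positive and increases strictly to $+\infty$. We have $M_n^+\ge1\ge M_n^-$ at $a_P$, and the reverse inequalities at $b_P$. So the two functions agree at some $z^*\in[a_P,b_P]$. Their product is at most $1$ on this interval, so their common value is at most $1$. It follows that $L_n$ and $U_n$ exist and are unique, that $L_n<z^*<U_n$, and that $C_n(X)\subset[L_n,U_n]$.

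Conversely, let $z\in[L_n,U_n]$. If $z\in[a_P,b_P]$, both functions are at most $1/\delta$ at $z$, by monotonicity. If $z<a_P$, comparing the factors gives $|M_n^-(z;X)|\le M_n^+(z;X)\le1/\delta$. The case $z>b_P$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:factor}
Let $0<w<1$, $|u|\le w$ and $|u-\theta|\le w$. Then $1+u+\theta u>0$, and
\[
(1+u-\theta)e^\theta\le(1+u+\theta u)\exp\Big(-\frac{1-w}{1+w}\,\frac{\theta^2}2\Big).
\]
\end{lemma}

\begin{proof}
Put $v=u-\theta$, so that $1+u+\theta u=1-uv+u(1+u)$. This is at least $1-uv>0$ if $u\ge0$, and at least $(1+u)^2>0$ if $u<0$.

For fixed $u$, the admissible values of $\theta$ form an interval containing $0$. On this interval let $f(\theta)=\log(1+u-\theta)+\theta-\log(1+u+\theta u)$. Then $f(0)=0$, and
\[
f'(\theta)=1-\frac{(1+u)^2}{(1+u-\theta)(1+u+\theta u)}=-\frac{\theta}{q},\qquad q=(1+v)\Big(1+\frac{u(1+u)}{1-uv}\Big).
\]
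Here $0<q\le(1+w)\big(1+\frac{w(1+w)}{1-w^2}\big)=\frac{1+w}{1-w}$. Integrating from $0$ to $\theta$ gives the result.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $u$ be a centred random variable with values in an interval of length $w\in(0,1)$. Then $\E[u^2/(1+u)]\le w^2/(4-3w^2)$.
\end{lemma}

\begin{proof}
Write the interval as $[-A,B]$, with $A,B\ge0$ and $A+B=w$. Put $h=A-B$. We have $u^2/(1+u)=u-1+1/(1+u)$. Bounding the convex function $1/(1+u)$ by its chord gives
\[
\E\Big[\frac{u^2}{1+u}\Big]\le\frac{AB}{(1-A)(1+B)}=\frac{AB}{1-h-AB}.
\]
It remains to check that $(4-2w^2)AB\le w^2(1-h)$. Since $4AB=w^2-h^2$,
\[
w^2(1-h)-(4-2w^2)AB=\tfrac12\big((w^2-h)^2+h^2(1-w^2)\big)\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:endpoint}}\label{sec:proof_endpoint}

For (i), take $z=L_n(X)$ in the definition of $\Lambda_n(X)$.

For (ii) and (iii), an affine change of variables lets us assume $[a_P,b_P]=[0,1]$, so that $W_t=w_t$. We omit $X$ from the notation and write $\mu=\mu_P$. Let
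\[
F_n(z)=\prod_{t=1}^n\big(1+w_t(X_t-z)\big)e^{w_t(z-\mu)}.
\]
With $v_t=w_t(X_t-z)$, we have for $z\le1$
\begin{equation}\label{eq:derivatives}
(\log F_n)'(z)=\sum_{t=1}^n\frac{w_tv_t}{1+v_t},\qquad (\log F_n)''(z)=-\sum_{t=1}^n\frac{w_t^2}{(1+v_t)^2}.
\end{equation}
The first derivative is nonnegative for $z\le0$. Hence $\Lambda_n=\max_{z\in[0,1]}F_n(z)$.

\paragraph{Proof of (ii).}
Let $u_t=w_t(X_t-\mu)$ and $g_t=w_tu_t/(1+u_t)$. For $z\in[0,1]$ put $d=z-\mu$. Applying Lemma~\ref{lem:factor} to each factor, with $\theta=w_td$, gives
\[
F_{n_0}(z)\le e^{-Hd^2/2}\prod_{t=1}^{n_0}(1+u_t)\prod_{t=1}^{n_0}(1+dg_t).
\]
Let $e_j$ be the $j$-th elementary symmetric polynomial in $g_1,\dots,g_{n_0}$, with $e_0=1$. By the Cauchy--Schwarz inequality,
\[
\prod_{t=1}^{n_0}(1+dg_t)=\sum_jd^je_j\le\Big(\sum_j\frac{(Hd^2)^j}{j!}\Big)^{1/2}Z^{1/2}\le e^{Hd^2/2}Z^{1/2},\qquad Z=\sum_j\frac{j!\,e_j^2}{H^j}.
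\]
This is the usual pointwise bound in the space of \citet{bargmann}. The variable $Z$ does not depend on $z$, so $\Lambda_{n_0}\le Z^{1/2}\prod_{t\le n_0}(1+u_t)$.

Let $\widetilde\E$ denote expectation under the probability with density $\prod_{t\le n_0}(1+u_t)$. The burn-in weights are deterministic, so the $g_t$ remain independent under this probability. Moreover $\widetilde\E[g_t]=w_t\E[u_t]=0$, and Lemma~\ref{lem:variance} gives
\[
\sum_{t\le n_0}\widetilde\E[g_t^2]=\sum_{t\le n_0}w_t^2\,\E\Big[\frac{u_t^2}{1+u_t}\Big]\le\kappa H .
\]
Products of the $g_t$ over distinct index sets are orthogonal. Therefore
\[
\widetilde\E[e_j^2]=\sum_{|I|=j}\prod_{t\in I}\widetilde\E[g_t^2]\le\frac{(\kappa H)^j}{j!},
\qquad\text{and so}\qquad \widetilde\E[Z]\le\sum_{j\ge0}\kappa^j=\frac1{1-\kappa}.
\]
By Jensen's inequality, $\E[\Lambda_{n_0}]\le\widetilde\E[Z^{1/2}]\le(1-\kappa)^{-1/2}$.

\paragraph{Proof of (iii).}
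The process does not move when $Y$ is observed. Condition on the past at a round where $X_{n+1}$ is observed, with $n\ge n_0$ and weight $w\le\overline w$. We begin with the stability argument used for follow-the-leader methods in online learning \citep[see][]{orabona}.

Let $z_0$ be the maximiser of $F_n$ on $[0,1]$, which is determined by the past. By \eqref{eq:derivatives} and the inequality $(1+w_t)^{-2}\ge(1-w_t)/(1+w_t)$, we have $(\log F_n)''\le-H$ on $[0,1]$. Thus
\[
\log F_n(z)\le\log\Lambda_n-\tfrac H2(z-z_0)^2\qquad(0\le z\le1).
\]
Put $v=w(X_{n+1}-z_0)$, whose conditional mean is $\bar v=w(\mu-z_0)$. The logarithm of the new factor $F_{n+1}/F_n$ is concave in $z$. At $z_0$ its value is $\log(1+v)-\bar v$ and its slope is $wv/(1+v)$. We bound it by its tangent at $z_0$ and maximise over $z$. This gives
\begin{equation}\label{eq:onestep}
\log\frac{\Lambda_{n+1}}{\Lambda_n}\le\log(1+v)-\bar v+\frac{w^2v^2}{2H(1+v)^2}.
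\end{equation}
Let $p=1-\eps$. Since $1+v\ge1-\overline w$ and $\eps\ge\eps(X)$,
\[
\frac{\log(1+pv)}p-\log(1+v)=\int_0^v\frac{\eps\,t\,\mathrm dt}{(1+pt)(1+t)}
\ge\frac{\eps v^2}{2\max(1,1+v)^2}
\ge\frac{\eps(1-\overline w)^2v^2}{2(1+v)^2}\ge\frac{w^2v^2}{2H(1+v)^2}.
\]
Together with \eqref{eq:onestep}, this yields $(\Lambda_{n+1}/\Lambda_n)^p\le(1+pv)e^{-p\bar v}$. The conditional mean of the right-hand side is $(1+p\bar v)e^{-p\bar v}\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:maximal}}\label{sec:proof_maximal}

Let $\eta=(1-r)/(1+r)$. For $0<v<1$, let
\[
G(v)=\tfrac12\psi_r'(v)=v^r(1-v^{1+r})^\eta .
\]
Since $r+\eta\le1$, $G$ is a weighted geometric mean of the positive concave functions $v$, $1-v^{1+r}$ and $1$. Hence $G$ is concave. For $u>0$ and $0<v<1$, define
\begin{equation}\label{eq:V}
V(u,v)=1-(1-uv^r)(1-v^{1+r})^\eta=\psi_r(v)+(u-v)G(v).
\end{equation}
The second expression gives
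\begin{equation}\label{eq:Vder}
\partial_uV=G(v),\qquad \partial_vV=G(v)+(u-v)G'(v),\qquad \partial_v^2V=(u-v)G''(v).
\end{equation}
Outside $\cR_r$ we have $\min(x,y)<1$, so we may define
\[
\Psi(x,y)=\begin{cases}1&\text{if }(x,y)\in\cR_r,\\ V(\max(x,y),\min(x,y))&\text{otherwise.}\end{cases}
\]
Outside $\cR_r$, the two factors in the first expression of \eqref{eq:V} lie in $[0,1]$ and are nonincreasing in each variable. The first factor tends to $0$ at the boundary of $\cR_r$. Therefore $\Psi$ is continuous, takes values in $[0,1]$, and is nondecreasing in each variable.

We now show that $\Psi$ is concave in each variable. By symmetry it is enough to fix $y$. The set of $x$ with $(x,y)\notin\cR_r$ is an interval $(0,x^*)$, possibly empty. On this interval:
\begin{itemize}
\item for $x<y$, $\Psi(x,y)=V(y,x)$ has second derivative $(y-x)G''(x)\le0$;
\item for $x>y$, $\Psi(x,y)=V(x,y)$ is affine;
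\item at $x=y$, both one-sided derivatives equal $G(y)$, by \eqref{eq:Vder}.
\end{itemize}
So $\Psi(\cdot,y)$ is concave on $(0,x^*)$. It is also continuous, nondecreasing and constant beyond $x^*$, so it is concave on $(0,\infty)$.

At each step only one coordinate moves, and this coordinate is chosen predictably. The conditional Jensen inequality and monotonicity then show that $\Psi(x_k,y_k)$ is a supermartingale. By independence and Jensen's inequality in each variable,
\[
\E[\Psi(x_0,y_0)]\le\Psi(s,s)=\psi_r(s).
\]
Since $\Psi=1$ on $\cR_r$, Ville's inequality completes the proof. \qed

\end{document}
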